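# Context-Oblivious LL/SC against a Single Snapshot: A Constant-Step Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a software implementation of $m$ LL/SC objects for $n$ processes must reveal to an attacker who reads shared memory. The implementation of Bencivenga, Habashi, and Woelfel (DISC 2026) hides the past only when no operation is pending and no LL() is outstanding. They note that *context-oblivious* LL/SC, whose memory shows nothing but the values, cannot be implemented when the values must determine the memory state.

We show that it can be implemented if memory is initialized at random, the attacker takes a single snapshot, and the scheduler does not see the random bits. The snapshot may be taken at any time, and it consists of the values and independent uniform noise. The algorithm never errs, needs no shared secret, and takes at most nine shared memory steps per operation. With at most $\tau$ outstanding LL() operations per process, it uses $m$ CAS objects with $O(\log(n\tau))$-bit tags and $n(\tau+1)$ bounded registers.

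We also determine the price of this guarantee. Without errors or a shared secret, it requires $m\log_2 n$ bits of min-entropy in shared memory, and $m$ bits of persistent private memory in every process. These bounds hold for arbitrary primitives and any step complexity. For constant $\tau$ and $m\ge n^4$, our algorithm meets the first up to a constant factor, and the second up to a factor $1+o(1)$, apart from $O(1)$ stored values. The guarantee cannot be extended to two snapshots.

## 1 Introduction

A successful Compare-And-Swap (CAS) shows that a word holds the value a process read earlier. It does not show that the word was left alone in between. Load-Linked/Store-Conditional (LL/SC) removes this ABA problem: an LL() opens a *link*, each successful SC() closes all links to the object, and an SC() succeeds exactly if its caller's link is open. The set of open links is the object's *context*.

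Context is a record of the past, so it is an obstacle to history independence. For example, the history-independent hash table of Attiya, Bender, Farach-Colton, Oshman, and Schiller [4] assumes that an attacker sees the values of its LL/SC cells but not their contexts.

Bencivenga, Habashi, and Woelfel [7] call such objects *context-oblivious*. They point out that these cannot be built from other primitives, under the definition in which memory must be a function of the values. They therefore introduce *QHI-preserving* LL/SC, whose memory is canonical in *settled* states, where no call is pending and no LL() is outstanding. They achieve it with $O(n\tau+m)$ base objects and constant expected step complexity, and ask what is possible under other attack models.

Outside settled states, their algorithm exposes how many processes are working on each object. One crashed process can keep the system unsettled forever. For the hash table, a pending lookup now leaves a trace, so state-quiescent history independence is lost.

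In this paper we show that all of this leakage can be removed against an attacker who looks once, and we determine the cost in space.

### 1.1 Hiding the Context

We use the distributional, or *weak*, form of history independence of Naor and Teague [16]. An implementation is *weakly context-oblivious* (WCO) if the distribution of one snapshot depends only on the current values (Definition 1). The snapshot may be taken in the middle of operations or after crashes.

We give a WCO implementation from $m$ CAS objects and $n(\tau+1)$ single-writer registers, with constant worst-case step complexity (Theorems 3, 5, and 11). Its only randomness is the initial content of the metadata. Linearizability and the step bound hold for every initial content and every schedule. Privacy requires that the scheduler not see the random bits. As an application, the hash table of [4] can run on CAS objects and registers and remain state-quiescent history-independent against one snapshot (Section 6).

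Two relaxations would make the problem easy. If errors were allowed, each SC() could write a fresh random tag. If all processes were given a common secret, they could mask the metadata with it. We allow neither. A newly arrived process thus knows no more than the attacker, and yet must respect links that it cannot see.

As in [3, 7], private memory is hidden from the attacker, and step complexity counts shared memory steps. The local computation of our algorithm is polynomial in $n\tau$ rather than constant.

### 1.2 Lower Bounds on Space

Our algorithm attaches a logarithmic tag to each object, and each process keeps one private bit per object, even when idle. Both costs are inherent. Consider any error-free implementation without a shared secret that is WCO merely in sequential executions. Whatever its primitives and step complexity, the following hold.

1. Given the values, no memory state has probability above $n^{-m}$. So shared memory needs $\log_2 n$ extra bits per object (Theorem 14).
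2. Every process has at least $2^m$ private states in which it is idle and has no outstanding LL() (Theorem 15). The algorithm of [7] needs only one such state.
3. Two snapshots can distinguish histories with the same values, and the implementation is not QHI-preserving (Corollary 13).

These bounds hold even for $\tau=1$ and unbounded base objects. By the third, our guarantee and that of [7] are incomparable, and no implementation offers both.

### 1.3 Other Related Work

Attiya et al. [3] give a lock-free LL/SC object that is history-independent at all times, but its memory displays the context. Bencivenga and Woelfel [8] add Swap() to the algorithm of [7], again with a guarantee only in settled states. We know of no earlier error-free implementation that hides context. The lower bounds of Aghazadeh and Woelfel [1] count registers and CAS objects for one LL/SC object, and do not involve privacy. Non-leaking objects [6] limit what participating processes learn, and the auditable objects of [5] hide readers with one-time pads.

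Several of our ingredients are known. Announcing tags and scanning the announcements incrementally goes back to Anderson and Moir [2, 15]. Announcing and then re-reading is the hazard pointer technique [9, 14]. Lemma 8 is modelled on the protection invariant of [7]. Our encoding is the classical parabola Sidon set, in the style of Erdős and Turán [10]. Computing from unknown initial memory was studied in the wakeup problem [11]. Corollary 13 is in the spirit of the canonical representation theorem of Hartline et al. [12], and Theorem 15 uses a Poincaré recurrence argument.

## 2 Preliminaries

There are $n\ge2$ asynchronous processes, which communicate only through atomic operations on base objects. Each process starts in a fixed private state and may flip private coins. The initial state of shared memory is drawn from a public distribution. All state spaces are countable, and all distributions are discrete. A *snapshot* is the complete state of all base objects.

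We require every execution to be linearizable [13], whatever the random choices. An operation that runs alone must terminate with probability one. We write $[m]=\{1,\dots,m\}$.

### 2.1 Sequential Specification

We use the specification of [7]. Object $i\in[m]$ has a value from a finite set $U$, and a link bit $\ell_p$ for each process $p$, initially 0. When called by $p$:

- Read($i$) returns the value. LL($i$) does the same and sets $\ell_p=1$.
- SC($i,v$) returns false if $\ell_p=0$. Otherwise it sets the value to $v$, resets all link bits of object $i$, and returns true.
- VL($i$) returns whether $\ell_p=1$, and CL($i$) sets $\ell_p=0$.

A process has an *outstanding* LL($i$) from its invocation of LL($i$) until it completes an SC($i,\cdot$), a CL($i$), or a VL($i$) that returns false. Each process has outstanding LL() operations on at most $\tau$ objects at a time, where $1\le\tau\le m$.

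### 2.2 Weakly Context-Oblivious LL/SC

A *scheduler* repeatedly invokes an operation at an idle process, lets a process take a step, or stops. It may use its own coins and the *trace*, which lists its earlier choices and all responses so far. It must stop with probability one. The attacker then receives a snapshot.

**Definition 1 (WCO).** An implementation is *weakly context-oblivious* if there are a linearization function $h$ and distributions $\mu_{\mathbf v}$, for $\mathbf v\in U^m$, with the following property. For every scheduler, conditioned on the trace and on the linearization $h(E)$ of the execution $E$, the snapshot has distribution $\mu_{\mathbf v}$. Here $\mathbf v$ is the vector of values at the end of $h(E)$.

It is *sequentially WCO* if there are distributions $\mu_{\mathbf v}$ such that running any fixed list of operations, one after another, leaves memory with distribution $\mu_{\mathbf v}$ for the resulting values $\mathbf v$.

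The first property implies the second. Our algorithm has the first, and our lower bounds assume only the second.

## 3 Implementation

### 3.1 High-Level Description

Object $i$ is stored in a CAS object $L[i]$, together with a *tag* $(e,x,c)$. We call $e$ the *epoch*, $(e,x)$ the *label*, and $c$ the *counter*. Tags start uniformly at random, and no tag has a special meaning. An LL() announces the label it read in a single-writer register, called a *cell*. Each LL(), and each SC() that may succeed, also visits one cell in round-robin order.

**Hidden announcements.** A cell stores its message $y$ as $\kappa+(y,y^2)$, where $\kappa$ is its random initial content. One look reveals nothing, but the difference of two distinct contents determines both messages. So a process can decode every message except the one that was there when it first looked.

**Changing the tag.** A successful SC() changes one field of the tag.

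- An *epoch step* increments $e$. A process takes epoch steps until it has looked at every cell, and then once more on each object. That last step *enrolls* it at the object, and makes the announcements it cannot decode obsolete. There are so few epoch steps that $e$ never wraps around.
- A *counter step* increments $c$. This is the default for an enrolled process.
- A *jump* changes $x$ so as to reach a label that nobody has announced. Jumps ensure that an announced label is left before its counter can wrap around.

**Preparing a jump.** A process that finds a current label announced in a cell scans all cells for a free label, which it records as an *exit*. The exit is safe if the label has not changed since the scan began. The process cannot afford a separate announcement for each exit. Instead it relies on the announcement it found, and checks before jumping that this cell has not been rewritten.

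**Stamps.** That check is itself an ABA problem, so each cell carries a *stamp*. A visitor briefly announces the stamp it read in its own *watch cell*. When an owner notices that a watch cell has changed, it privately sets aside all stamps it has used recently. One watch cell per process then protects that process's reads of all cells.

### 3.2 Pseudocode

**Constants.** Let $K=n(\tau+1)$, $Q=4nK$, and $N=22nK^2$. A *message* is one of the following:

- the empty message $\bot$;
- a *link message* $(i,e,x)\in[m]\times\mathbb Z_Q^2$;
- a *mark* $(a,s)\in[K]\times\mathbb Z_N$.

Let $P$ be the least prime above $mQ^2+KN$. Identify messages with distinct elements of $\mathbb F_P$, with $\bot$ identified with 0. Define $\mathrm{enc}(y)=(y,y^2)$. Define $\mathrm{dec}(0,0)=\bot$, and $\mathrm{dec}(\delta_1,\delta_2)=(\delta_1+\delta_2/\delta_1)/2$ for $\delta_1\ne0$.

**Shared data.**

- $L[i]$, for $i\in[m]$, is a CAS object storing $(val,e,x,c)\in U\times\mathbb Z_Q^3$.
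- $A[a]$, for $a\in[K]$, is a register storing $(stamp,code)\in\mathbb Z_N\times\mathbb F_P^2$. We call it cell $a$. Each process $p$ owns $\tau$ *link cells* and one watch cell $W_p$.

**Private data.**

- A dictionary `d`, which maps objects to pairs (word, link cell).
- Bits `enrolled[1..m]` and `warm`.
- Arrays `own`, `base`, `msg`, `last`, `new`, `old`, `exit`, and `saved`, indexed by cells.
- A list `order` of all cells.
- The position of the next visit, and the early and recent marks defined in Section 3.3.

**Initialization.** All tags, stamps, and codes are independent and uniform. The private bits are false, each `saved[a]` is an empty queue, and `order` is $1,\dots,K$. All other dictionary and array entries are $\bot$.

The code for process $p$ follows. *Barred* marks are defined in Section 3.3.

```
Post(a, y)
 1  (s, z) ← A[a].Read()
 2  s' ← first of s+1, s+2, … such that the mark (a, s') is not barred
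 3  A[a].Write((s', z − enc(own[a]) + enc(y)));  own[a] ← y

Visit()
 4  a ← next cell in the cyclic order 1, 2, …, K, 1, …
 5  (s, z) ← A[a].Read()
 6  if base[a] = ⊥ then base[a] ← z
 7  Post(W_p, (a, s))
 8  (s', z') ← A[a].Read()
 9  msg[a] ← dec(z' − base[a])
10  if a is a watch cell and not (s = s' = last[a]) then
        append the set of recent marks to saved[a]; keep the last 6K sets
11  last[a] ← ⊥;  new[a] ← ⊥
12  if s = s' then
13      last[a] ← s
14      if msg[a] is a link message (i,e,x) and L[i].Read() has label (e,x)
            then new[a] ← (s, i, e, x)
15  if a = K then
16      for each cell b do
            exit[b] ← ⊥
            if old[b] is a tuple (s, i, e, x) then
                x' ← first of x+1, x+2, … with (i,e,x') not in msg[1..K]
                exit[b] ← (s, i, e, x, x')
17      old ← copy of new;  warm ← true

LL(i)
18  d[i] ← ⊥;  Visit()
19  u ← L[i].Read()
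20  a ← first link cell of p that does not occur in d;  Post(a, (i, u.e, u.x))
21  if L[i].Read() = u then d[i] ← (u, a)
22  return u.val

SC(i, v)
23  if d[i] = ⊥ then return false
24  Visit();  u ← d[i].word;  (e, x, c) ← the tag of u
25  tag ← (e, x, c+1)                                       // counter step
26  if not enrolled[i] then tag ← (e+1, x, c)               // epoch step
27  else if some exit[b] has the form (·, i, e, x, ·) then
        b ← first such cell in the list order;  (s, i, e, x, x') ← exit[b]
28      if A[b].Read().stamp = s then tag ← (e, x', c)      // jump
29      else move b to the end of the list order
30  ok ← L[i].CAS(u, (v, tag))
31  if ok and warm then enrolled[i] ← true
32  d[i] ← ⊥;  return ok

VL(i)
33  if d[i] ≠ ⊥ and L[i].Read() = d[i].word then return true
34  d[i] ← ⊥;  return false

CL(i)
35  d[i] ← ⊥

Read(i)
36  return L[i].Read().val
```

### 3.3 Low-Level Description

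**Turns and sweeps.** The $j$-th *turn* of a process lasts from its $j$-th call of Visit() until its next one. Turns $(g-1)K+1,\dots,gK$ form its $g$-th *sweep*. In one turn, a process writes its watch cell at most once, makes at most one write to a link cell, and performs at most one CAS.

**Visits.** Lines 5 and 8 are the *first* and *second read* of a visit. The visit is *stable* if $s=s'$, and *quiet* if $s=s'=$ `last[a]` in line 10. Thus a visit is quiet exactly if it and the process's preceding visit to that cell are both stable, with the same stamp.

A cell *holds* the message last posted to it, or $\bot$ if there is none. The message it holds at a process's very first execution of line 5 on it is that process's *baseline message* for the cell.

**Barred marks.** Cell $a$ *carries* the mark $(a,s)$ while its stamp is $s$. A mark of one of $p$'s cells is *barred* if it is of one of four kinds:

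- *early*: it has been carried at some time before $p$'s turn $K+1$;
- *recent*: it is not early, and has been carried during $p$'s current turn or one of the $3K$ preceding turns;
- *announced*: it equals one of $p$'s entries `msg[b]`;
- *saved*: it belongs to a set in one of $p$'s queues `saved[b]`.

Process $p$ can maintain this information privately. It learns a cell's initial stamp in line 1 before first needing it, and it writes all later stamps itself. The barred marks do not change between lines 2 and 3, so we regard a stamp as chosen immediately before it is written.

**Exits.** An entry `exit[b]` $=(s,i,e,x,x')$ originates in a stable visit to $b$ in some sweep $g$. That visit decoded $(i,e,x)$ and then saw label $(e,x)$ in $L[i]$. The entry is computed at the end of the last visit of sweep $g+1$, and no visit of that sweep decoded $(i,e,x')$. It is replaced in the last visit of sweep $g+2$. So if the original visit was in turn $j$, the entry is used only before turn $j+3K$.

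## 4 Analysis

### 4.1 Complexity

**Lemma 2.** The searches in lines 2, 16, and 20 succeed, and line 16 yields $x'\ne x$.

*Proof.* A cell is written at most once per turn of its owner. So it has at most $K+1$ early marks and $3K+2$ recent marks. It has at most $n$ announced marks and $6nK(3K+2)$ saved marks. Since $n\ge2$ and $K\ge2n$, the total is less than $22nK^2=N$.

Line 16 excludes at most $K$ candidates, and $K+1<Q$. In line 20, each entry of `d` belongs to an outstanding LL() on an object other than $i$, so there are at most $\tau-1$ entries. ∎

**Theorem 3 (Complexity).** Every operation takes at most nine shared memory steps. The implementation uses $m$ CAS objects with tags of $O(\log(n\tau))$ bits, and $n(\tau+1)$ single-writer registers of $O(\log(nm))$ bits. Each process stores $m+O(n^3\tau^2\log(nm))$ bits and $O(\tau)$ values from $U$.

*Proof.* Post() takes two steps and Visit() at most five. So LL() takes at most nine, SC() at most seven, and the other methods at most one. The word sizes follow from the choice of $Q$, $N$, and $P$, and from $\tau\le m$.

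A process writes at most twice per turn, so it has $O(K)$ early or recent marks. Its queues therefore contain $O(nK^2)$ marks. Apart from `enrolled` and the stored values, its other variables occupy $O(K\log(nm))$ bits. ∎

### 4.2 History Independence

**Lemma 4 (Decoding).** Suppose that cell $a$ holds $y$ at the second read of a visit, and that the visitor's baseline message for $a$ is $y_0$. Then line 9 yields $y$ if $y\ne y_0$, and $\bot$ otherwise.

*Proof.* By line 3, the code of a cell always equals its initial code plus the encoding of the message it holds. So the argument of dec is $(y-y_0,\ y^2-y_0^2)$. If $y=y_0$, this is $(0,0)$. Otherwise, since $P$ is odd, dec returns $((y-y_0)+(y+y_0))/2=y$. ∎

We call the vector of all tags, stamps, and codes in shared memory the *noise*.

**Theorem 5 (Uniform Noise).** Fix a finite sequence of scheduler choices. The lines executed, the outcomes of all tests, the responses, and the $val$ fields do not depend on the initial noise. The final noise is a bijective function of the initial noise.

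*Proof.* Let $\alpha_i$ be the initial tag of $L[i]$, and let $(\beta_a,\kappa_a)$ be the initial content of cell $a$. Let $\varphi$ add $\alpha_i$ componentwise to tags of object $i$ and to their fields, and add $\beta_a$ to stamps of cell $a$. Extend $\varphi$ to link messages and marks accordingly, with $\varphi(\bot)=\bot$. Then $\varphi$ permutes the messages, and it depends only on $\alpha$ and $\beta$.

Compare the execution with the *reference execution*, which has the same scheduler choices and all-zero initial noise. We claim that after each line:

- (a) all program counters, values, Boolean variables, indices, and lists `order` agree;
- (b) every stored tag field, stamp, and message is the $\varphi$-image of its counterpart in the reference execution;
- (c) where the reference execution has code $\mathrm{enc}(y)$ in cell $a$, or in a private copy read from $a$, this execution has $\kappa_a+\mathrm{enc}(\varphi(y))$.

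This holds initially. The algorithm tests the data in (b) only for their kind and for equality. It compares tags only within one object, and stamps only within one cell. So all tests have the same outcomes in both executions.

New tag fields and stamps arise by adding one, or by searching cyclically from the current value for the first one outside a set (lines 2 and 16). Both operations commute with translation. Line 3 preserves (c). Line 9 preserves (b), by Lemma 4 and because $\varphi$ is a permutation that fixes $\bot$. This proves the claim, and hence the first statement.

Suppose that the reference execution ends with tags $\alpha_i^*$, stamps $\beta_a^*$, and messages $y_a^*$. Then the final noise consists of
$$\alpha_i+\alpha_i^*,\qquad \beta_a+\beta_a^*,\qquad \kappa_a+\mathrm{enc}(\varphi(y_a^*)).$$
The first two parts determine $\alpha$ and $\beta$, and thus $\varphi$. The third then determines $\kappa$. So the map is an injection of a finite set into itself. ∎

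### 4.3 Correctness

Fix any initial noise and any execution. We first show that stamps do not repeat while an exit depends on them.

**Lemma 6 (Stamp Invariant).** Suppose that $p$'s visit to cell $a$ in turn $j$ is stable with stamp $s$, and has its second read at time $t$. Then stamp $s$ is not written to $a$ after $t$ and before $p$ begins turn $j+3K$.

In particular, if $p$ reads stamp $s$ from $a$ during that period, then $a$ has not been written since $t$.

*Proof.* Consider the earliest write that violates the lemma for any visit. Let it occur at time $t^*$, and let $r$ be the owner of $a$. The mark $(a,s)$ is not barred just before $t^*$, so it is neither early nor recent. We show that it is saved, which is a contradiction.

The mark is carried at $t$ and is not recent, so $r$ performs $3K$ complete turns between $t$ and $t^*$. In particular, $r\ne p$.

Let $t_w<t$ be the time at which $p$'s visit writes $(a,s)$ to $W_p$. Since the mark is not early, it is first carried after $r$'s first sweep. Process $p$ can post it only after that. Hence $r$ completes a visit to $W_p$ before $t_w$, and $r$'s baseline message for $W_p$ is not $(a,s)$.

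Let $V_0$ be the last visit of $r$ to $W_p$ whose second read precedes $t_w$. Let $V_1,V_2,\dots$ be its later visits to $W_p$. Write $t_0$ and $t_1$ for the times of the second reads of $V_0$ and $V_1$, so that $t_0<t_w<t_1$. The $3K$ turns above include a visit to $W_p$, so $V_1$ finishes before $t^*$.

*Visit $V_1$ is not quiet.* Otherwise $V_0$ is stable with some stamp $s_0$, and $W_p$ has stamp $s_0$ at $t_1$. Since $W_p$ is written at $t_w$, some write in $(t_0,t_1)$ writes $s_0$. But $V_1$ is only $K$ turns after $V_0$. This is a violation before $t^*$.

*The mark $(a,s)$ is recent in line 10 of $V_1$.* If $t<t_1$, the mark is carried at $t\in(t_0,t_1)$, so it is recent.

Suppose instead that $t_1<t$. Cell $W_p$ holds $(a,s)$ throughout $[t_w,t]$. By Lemma 4, $r$'s entry `msg` for $W_p$ equals $(a,s)$ from line 9 of $V_1$ until $t$. The mark is therefore announced, and $r$ does not write stamp $s$ to $a$ in $(t_1,t)$. Since $a$ carries the mark at $t$, it already does so at $t_1$. Again the mark is recent.

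So $V_1$ appends a set containing $(a,s)$ to $r$'s queue for $W_p$.

*That set is still in the queue at $t^*$.* For $k\ge2$, let $I_k$ be the interval from the first read of $V_{k-1}$ to the second read of $V_k$. If $W_p$ is not written during $I_k$, then $V_k$ is quiet.

If $k\ge3$ and $V_k$ reaches line 10 before $t^*$, then $I_k\subseteq(t_w,t^*)$. Process $p$ writes $W_p$ at most $3K-1$ times in $(t_w,t^*)$, and each write lies in at most two of the intervals. Counting $V_2$ separately, at most $1+2(3K-1)=6K-1$ further sets are appended before $t^*$. The queue keeps $6K$ sets, so the mark is saved. ∎

We now turn to the tags. The terms epoch step, counter step, and jump refer only to successful CAS operations. The *enrolling step* of $q$ at object $i$ is the CAS after which $q$ first sets `enrolled[i]`. By line 26, it is an epoch step.

**Lemma 7 (Epochs).**

- (a) The epoch of $L[i]$ never returns to an earlier value.
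- (b) Suppose that $L[i]$ has epoch $e$ at some time after $q$'s enrolling step at $i$. Then every visit of $q$ whose second read finds a message $(i,e,x)$ decodes that message.

*Proof.* A process is warm from the end of its $K$-th visit onward. So it takes at most $K-1$ epoch steps on $L[i]$ before its enrolling step, and none afterwards. In total there are at most $nK<Q$ epoch steps on $L[i]$, which proves (a).

All baseline messages of $q$ were in place before its enrolling step. A message $(i,e,x)$ is posted only after epoch $e$ has been read from $L[i]$. By (a), $L[i]$ did not have epoch $e$ before the enrolling step. So $(i,e,x)$ is not a baseline message of $q$, and (b) follows from Lemma 4. ∎

We say that a cell *guards* $(i,e,x)$ during $[t,t']$ if:

- it holds this message at $t$,
- it is not written in $(t,t']$, and
- $L[i]$ has label $(e,x)$ at $t$.

For example, if line 21 sets `d[i]` to $(u,a)$, then $a$ guards $(i,u.e,u.x)$ from the read in that line until `d[i]` changes.

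**Lemma 8 (Label Invariant).** If a cell guards $(i,e,x)$ during $[t,t']$, then no step in $(t,t']$ changes the label of $L[i]$ from a different label to $(e,x)$.

*Proof.* Consider the earliest step that violates the lemma for any guard. Let process $q$ take it at time $t^*$, and let $a$ be the guarding cell. By Lemma 7(a), it is not an epoch step. So it is a jump from a label $(e,x_0)\ne(e,x)$, using an entry `exit[b]` $=(s,i,e,x_0,x)$.

Let this entry originate in $q$'s sweep $g$, and define four times:

- $t_1<t_2$ are the reads in lines 8 and 14 of $q$'s visit to $b$ in sweep $g$;
- $t_\ell$ is the read in line 21 of $q$'s last LL($i$);
- $t_3$ is the read in line 28 that precedes the jump.

Both $t_2$ and $t_\ell$ precede $t_3$, and $t_3<t^*$.

The link cell of $q$ guards $(i,e,x_0)$ from $t_\ell$ to $t^*$, and the label is $(e,x_0)$ just before $t^*$. By the choice of $t^*$, the label is $(e,x_0)$ throughout $[t_\ell,t^*)$, and in particular at $t_3$.

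By Lemma 6 and the lifetime of exits (Section 3.3), cell $b$ is not written in $(t_1,t_3]$. So $b$ guards $(i,e,x_0)$ during $[t_2,t_3]$. Again by the choice of $t^*$, the label is constant during this interval. Hence the label is $(e,x_0)$ throughout $[t_2,t^*)$.

The label is $(e,x)$ at $t<t^*$, so $t<t_2$. The visit of $q$ to $a$ in sweep $g+1$ lies between $t_2$ and $t_3$, and therefore finds $(i,e,x)$. Since $q$ jumps, it is enrolled at $i$ before $t^*$, so by Lemma 7(b) that visit decodes the message. Line 16 then cannot have chosen $x$, a contradiction. ∎

**Lemma 9 (Counters).** Suppose that cell $a$ guards $(i,e,x)$ during $[t,t']$, and that the label of $L[i]$ is constant during $[t,t']$. Then fewer than $Q$ CAS operations on $L[i]$ succeed in $(t,t']$.

*Proof.* All of them are counter steps. Fix a process $q$ that takes one, and is therefore enrolled at $i$. Its enrolling step changed the label, so it occurred no later than $t$. Let $j$ be $q$'s turn at time $t$, and let $s$ be the stamp of $a$ during $[t,t']$.

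By Lemma 7(b), each visit of $q$ to $a$ within $(t,t']$ sets `new[a]` to $(s,i,e,x)$. Some sweep begins in one of the turns $j+1,\dots,j+K$. The last visit of the following sweep is in turn at most $j+3K-1$. Call the turns from $j+3K-1$ onward *late*. Whenever $q$ reaches line 27 in a late turn before $t'$, its entry `exit[a]` has the form $(s,i,e,x,\cdot)$.

Consequently, in late turns before $t'$, cell $a$ never fails the test in line 28. So it is never moved to the end of `order`, and no cell overtakes it. Each counter step on $L[i]$ in such a turn is preceded by a failed test on a cell ahead of $a$, which then moves behind $a$. This can happen at most $K-1$ times.

Turns $j,\dots,j+3K-2$ contain at most $3K-1$ further counter steps. Summing over all processes gives at most $n(4K-2)<Q$. ∎

**Lemma 10 (No ABAs).** Suppose that a process reads $L[i]$ in line 21 at time $t$ and sets `d[i]` to $(u,a)$, and that this entry is unchanged at time $t'$. Then $L[i]=u$ at $t'$ if and only if no CAS on $L[i]$ succeeds in $(t,t']$.

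*Proof.* If no CAS succeeds, then $L[i]$ is unchanged. Conversely, suppose that $L[i]=u$ at $t'$. By Lemma 8, the label is constant during $[t,t']$, so every successful CAS in $(t,t']$ is a counter step. Their number is a multiple of $Q$, because the counter has its old value. By Lemma 9, it is zero. ∎

**Theorem 11 (Linearizability and Obliviousness).** The implementation is linearizable for every initial noise. With uniform initial noise it is WCO, and $\mu_{\mathbf v}$ consists of the values $\mathbf v$ and uniform noise.

*Proof.* Linearize the calls as follows:

- an LL() at line 21 if the test there succeeds, and at line 19 otherwise;
- an SC() at its CAS, and a VL() or Read() at its read;
- a call that takes no shared memory step at its invocation.

Omit pending calls, except for SC() calls that have performed their CAS.

The field $L[i].val$ changes only at successful SC() calls. So LL() and Read() return the correct values. It remains to show that an SC($i,\cdot$) or VL($i$) by $p$ returns true exactly if $\ell_p=1$. We use induction along the linearization, and consider $p$'s last LL($i$) before the call.

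- If there is none, or $p$ has called CL($i$) since, then $\ell_p=0$ and `d[i]` $=\bot$.
- If its test in line 21 failed, then a CAS succeeded between lines 19 and 21. Again $\ell_p=0$ and `d[i]` $=\bot$.
- If $p$ has since completed an SC($i,\cdot$), or a VL($i$) that returned false, then `d[i]` $=\bot$. Also $\ell_p=0$, either because that call was a successful SC(), or by the induction hypothesis.

In these cases the call correctly returns false. Otherwise Lemma 10 applies. The call returns true exactly if no SC($i,\cdot$) has succeeded since the LL($i$) was linearized, as required.

Now fix a scheduler and its coins. By Theorem 5 and induction, the scheduler makes the same choices for every initial noise. The trace and the linearization are then also the same. The final noise is a bijective image of the uniform initial noise, so it is uniform. This holds for each outcome of the scheduler's coins, so the final noise is independent of the trace and the linearization. ∎

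## 5 Lower Bounds

In this section, fix any sequentially WCO implementation in the model of Section 2. Its base objects may be of any type and may have infinitely many states. Our executions have at most one outstanding LL() per process, and at most two in total.

Fix a vector $\mathbf v\in U^m$ and a process $p$, and write $\mu=\mu_{\mathbf v}$. In the *setup*, $p$ installs the values $\mathbf v$ by $m$ LL/SC pairs. Afterwards memory has distribution $\mu$, and all other processes are in their initial states.

To *touch* object $i$ is to execute LL($i$) and then SC($i,v_i$) without interruption. A touch succeeds and leaves all values unchanged.

Let $M$ be in the support of $\mu$. A *run from $M$* is a positive-probability execution of finitely many touches by processes other than $p$. It starts with memory $M$ and with those processes in their initial states.

Definition 1 implies *stationarity*: if $M$ is drawn from $\mu$ and a fixed list of touches is run from $M$, then the final memory has distribution $\mu$. In particular, runs stay in the support of $\mu$.

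Both lower bounds rest on the fact that the other processes can never rule out a link held by $p$.

**Lemma 12 (Hidden Link).** Two runs from the same state $M$ that end in the same memory state touch the same set of objects.

*Proof.* Suppose that one run touches $i$ and the other does not. After the setup and one more LL($i$) by $p$, memory still has distribution $\mu$. So some execution of these operations ends with memory $M$.

Append either run to this execution. The two resulting configurations agree on shared memory and on $p$'s private state. So a solo SC($i,v_i$) by $p$ has the same distribution of responses in both. But it must fail after the first run and succeed after the second. ∎

**Corollary 13 (Two Snapshots).** A run that consists of one touch always changes the memory state. Hence snapshots taken before and after it distinguish it from the empty run with certainty. Moreover, the implementation is not QHI-preserving, even if its initial memory is fixed.

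*Proof.* Apply Lemma 12 to this run and the empty run. Both end in settled states with the same values. ∎

### 5.1 Shared Memory

**Theorem 14 (Shared Memory).** In every sequentially WCO implementation, $\mu_{\mathbf v}(M)\le n^{-m}$ for all $\mathbf v$ and $M$. Shared memory has at least $(n|U|)^m$ reachable states.

*Proof.* Fix $M$ in the support of $\mu$, and let $q_1,\dots,q_{n-1}$ be the processes other than $p$. For $S\subseteq[m]$, let $R_j(S)$ be the set of final memory states of runs from $M$ that involve only $q_1,\dots,q_j$ and touch only objects in $S$. We show by induction on $j$ that
$$\mu(R_j(S))\ \ge\ (j+1)^{|S|}\,\mu(M). \tag{1}$$
For $j=0$, we have $R_0(S)=\{M\}$.

Let $j\ge1$ and $T\subseteq S$. Let $B(T)$ be the set of memory states that can result when $q_j$, starting in its initial state with memory in $R_{j-1}(T)$, touches the objects of $T$ in increasing order.

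Run this list of touches from a state drawn from $\mu$. If that state is in $R_{j-1}(T)$, then the final state is in $B(T)$ with probability one. By stationarity,
$$\mu(B(T))\ \ge\ \mu(R_{j-1}(T)).$$

Process $q_j$ takes no part in the runs that define $R_{j-1}(T)$. So each state in $B(T)$ ends a run from $M$ that involves only $q_1,\dots,q_j$ and touches *exactly* the objects in $T$. Thus $B(T)\subseteq R_j(S)$, and by Lemma 12 the sets $B(T)$ are pairwise disjoint. It follows that
$$\mu(R_j(S))\ \ge\ \sum_{T\subseteq S}\mu(R_{j-1}(T))\ \ge\ \sum_{T\subseteq S}j^{|T|}\mu(M)\ =\ (j+1)^{|S|}\mu(M).$$
This proves (1). Taking $j=n-1$ and $S=[m]$ gives $1\ge n^m\mu(M)$.

So each $\mu_{\mathbf v}$ has at least $n^m$ states in its support. The supports for different $\mathbf v$ are disjoint, because $q_1$, starting in its initial state, can read all the values. ∎

### 5.2 Private Memory

**Theorem 15 (Private Memory).** In every sequentially WCO implementation, each process $q$ has at least $2^m$ reachable private states in which it is idle and has no outstanding LL().

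*Proof.* Choose $p\ne q$. Let $\Lambda$ be the set of these private states, which we may assume is finite. Fix a state $M^*$ in the support of $\mu$. We define a state $\lambda_S\in\Lambda$ for each $S\subseteq[m]$. Let $\lambda_\emptyset$ be the initial state of $q$.

For nonempty $S$, consider the following Markov chain on pairs (memory state, private state of $q$). It starts at $(M,\lambda_\emptyset)$, with $M$ drawn from $\mu$. In each transition, $q$ touches an object chosen uniformly and independently from $S$.

By stationarity, memory equals $M^*$ with probability $\mu(M^*)>0$ at every time. So the expected number of visits to the finite set $\{M^*\}\times\Lambda$ is infinite. Choose $\lambda_S$ so that $(M^*,\lambda_S)$ has infinitely many expected visits. This state is reachable. It is also recurrent, since a transient state has finitely many expected visits from any initial distribution. Hence every state that the chain can reach from it can lead back to it.

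Suppose that $\lambda_S=\lambda_T$ for some $S\ne T$. Without loss of generality, there is an $i\in S\setminus T$. There is a run from some $M$ that touches only objects in $T$ and ends at $(M^*,\lambda_T)$. If $T=\emptyset$, this is the empty run from $M^*$.

Since $(M^*,\lambda_T)=(M^*,\lambda_S)$ is recurrent in the chain for $S$, we can extend this run by a touch of $i$, followed by further touches that return to the same state. The original run and its extension both lead from $M$ to $M^*$, but only the extension touches $i$. This contradicts Lemma 12. So the $2^m$ states $\lambda_S$ are distinct. ∎

For constant $\tau$ and $m\ge n^4$, Theorem 3 gives $O(m\log n)$ shared bits and $m+O(m^{3/4}\log m)$ private bits per process, in addition to the stored values. In this range, Theorem 14 is therefore tight up to a constant factor in the overhead. For fixed $U$, Theorem 15 is tight up to lower-order terms.

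## 6 Use in Existing History-Independent Algorithms

**Corollary 16.** Let $\mathcal B$ be an algorithm whose shared memory consists of $m$ LL/SC objects as in Section 2.1, with at most $\tau$ outstanding LL() operations per process. Run $\mathcal B$ on our implementation, under a scheduler that does not see the noise. Then a single snapshot consists of:

- the values at the end of an execution of $\mathcal B$ on atomic LL/SC objects that has the same high-level history, and
- uniform noise that is independent of that execution.

*Proof.* Together, $\mathcal B$ and its scheduler form a scheduler in the sense of Section 2.2, so Theorem 11 applies. Replace each call in the linearization by an atomic step at its linearization point. This gives an execution on atomic objects and preserves the order of $\mathcal B$'s invocations and responses. ∎

In the hash table of [4], the cell values are determined by the stored set and the hash function whenever no insertion or deletion is pending. Section 5 of [7] shows how to add CL() calls to it so that $\tau=3$. Here those calls serve only to bound $\tau$.

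By Corollary 16, a table with $m$ cells can run on $m$ CAS objects and $4n$ registers. Each table cell grows by $O(\log n)$ bits, and each primitive operation becomes at most nine steps. For a fixed hash function, one snapshot taken while no insertion or deletion is pending reveals only the stored set. This remains true while lookups are running, and after processes have crashed during lookups.

## 7 Conclusion

Against a single snapshot, and a scheduler that does not see the random initial memory, LL/SC can hide its context completely. It can do so without errors, in constantly many steps, and with $O(n\tau+m)$ bounded base objects. Without a shared secret, the price is a logarithmic number of shared bits per object and one private bit per object in each process. For constant $\tau$ and many objects, these amounts are both necessary and sufficient.

For constant $\tau$, our tags have $6\log_2 n+O(1)$ bits, while the lower bound is $\log_2 n$. The optimal constant is open. It is also open whether the guarantee can be combined with constant local computation, with strong linearizability, or with a constant-step Swap() as in [8].

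## References

1. Z. Aghazadeh and P. Woelfel. On the time and space complexity of ABA prevention and detection. PODC 2015.
2. J. H. Anderson and M. Moir. Universal constructions for multi-object operations. PODC 1995.
3. H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, and N. Schiller. History-independent concurrent objects. PODC 2024.
4. H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, and N. Schiller. History-independent concurrent hash tables. STOC 2025.
5. H. Attiya, A. Fernández Anta, A. Milani, A. Rapetti, and C. Travers. Auditing without leaks despite curiosity. PODC 2025.
6. H. Attiya, R. Oshman, N. Schiller, and C. Travers. Non-leaking concurrent objects. arXiv:2608.22288, 2026.
7. D. Bencivenga, H. Habashi, and P. Woelfel. Efficient randomized LL/SC that preserves history independence. DISC 2026. Full version: arXiv:2608.12946.
8. D. Bencivenga and P. Woelfel. Making history-independence-preserving LL/SC swappable. arXiv:2611.33067, 2026.
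9. G. E. Blelloch and Y. Wei. LL/SC and atomic copy: Constant time, space efficient implementations using only pointer-width CAS. DISC 2020.
10. P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.
11. M. J. Fischer, S. Moran, S. Rudich, and G. Taubenfeld. The wakeup problem. *SIAM J. Comput.*, 1996.
12. J. D. Hartline, E. S. Hong, A. E. Mohr, W. R. Pentney, and E. C. Rocke. Characterizing history independent data structures. *Algorithmica*, 2005.
13. M. Herlihy and J. M. Wing. Linearizability: A correctness condition for concurrent objects. *ACM Trans. Program. Lang. Syst.*, 1990.
14. M. M. Michael. Hazard pointers: Safe memory reclamation for lock-free objects. *IEEE Trans. Parallel Distrib. Syst.*, 2004.
15. M. Moir. Practical implementations of non-blocking synchronization primitives. PODC 1997.
16. M. Naor and V. Teague. Anti-persistence: History independent data structures. STOC 2001.
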